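# Predicative GBoxes: Deciding Entailment and Finite Representability over Infinite Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A GBox is a set of rules that add axioms to an ontology whenever other axioms are entailed. Its variables range over a language of concepts. When this language is infinite, the generated theory may be infinite too. Forssell et al. asked when one can decide whether it has a finite representation, how to compute one, and whether one can reason without doing so.

We answer these questions for negation-free GBoxes over $\mathcal{ALC}$ concept inclusions whose variables range over all $\mathcal{ALC}$ concepts of a finite signature $\Sigma$. Call such a GBox *predicative* if no variable occurs under a role of $\Sigma$. For predicative GBoxes, entailment is 4ExpTime-complete, equivalence of expansions and finite representability are decidable, and finite representations are computable. These representations can be of non-elementary size. All three decision problems become undecidable once variables may occur under a single role of $\Sigma$.

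## 1 Introduction

Large ontologies repeat the same patterns of axioms many times. Forssell, Kindermann, Lupp, Sattler and Thorstensen [7] proposed stating each pattern once, as a *generator* $B\to H$. Whenever an instance of the body $B$ is entailed, the corresponding instance of the head $H$ is added. Applying a set $G$ of generators exhaustively to an ontology $\mathcal O$, with variables ranging over a language $\mathcal L$, yields the *expansion* $\mathsf{Exp}(G,\mathcal O,\mathcal L)$.

For finite $\mathcal L$, the expansion can be computed by iteration. A pattern that should hold for all descriptions of some kind, however, needs an infinite $\mathcal L$. Then one step may add infinitely many axioms, and finding a single match for a body is a unification problem. The first question left open in [7] is when the finiteness of such an expansion can be decided.

We show that it suffices to separate two uses of roles. The roles from which the *values* of variables are built must differ from the roles under which the variables *occur*. We call such GBoxes predicative. Recursion, negated and repeated variables, and nesting depth are unrestricted in bodies and heads. The ontology and the variable-free parts of generators may mix both kinds of roles freely.

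**Theorem 1.1.** *Let axioms be $\mathcal{ALC}$ concept inclusions, and let generators have only concept variables and no negation-as-failure. Let $\mathcal L$ consist of all $\mathcal{ALC}$ concepts over a finite signature $\Sigma$, given as part of the input. For $\Sigma$-predicative GBoxes:*

1. *Entailment from the expansion is 4ExpTime-complete.*
2. *It is decidable whether a predicative template has a match in the expansion, and whether two expansions are equivalent.*
3. *It is decidable whether the expansion is equivalent to a finite $\mathcal{ALC}$ ontology. If it is, one can be computed. The smallest one can have non-elementary size.*

*Each of these problems is undecidable if variables may occur under one role of $\Sigma$.*

In particular, reasoning directly with a GBox can be non-elementarily faster than writing down its expansion.

### 1.1 Examples

**Example 1.2 (Inheritance).** The running example of [7] is
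$$\{?X\sqsubseteq\mathsf{Animal}\}\to\{?X\sqsubseteq\forall\mathsf{hasChild}.?X\}.$$
For $\Sigma=\{\mathsf{Animal},\mathsf{Coat},\mathsf{Spot},\mathsf{hasPart}\}$ it is predicative. It passes infinitely many anatomical descriptions on to offspring, such as $\mathsf{Animal}\sqcap\exists\mathsf{hasPart}.(\mathsf{Coat}\sqcap\exists\mathsf{hasPart}.\mathsf{Spot})$. A modeller would want to keep $\mathsf{hasChild}$ out of $\Sigma$ anyway. Otherwise the value $\mathsf{Animal}\sqcap\exists\mathsf{hasChild}.\top$ would make every child of an animal a parent.

**Example 1.3 (Recursion).** The generator
$$\{?X\sqsubseteq\exists\mathsf{eats}.?Y,\ \ ?Y\sqsubseteq\exists\mathsf{contains}.?Z\}\to\{?X\sqsubseteq\exists\mathsf{contains}.?Z\}$$
moves substances up a food chain. It is predicative whenever $\mathsf{eats},\mathsf{contains}\notin\Sigma$.

**Example 1.4 (Finiteness).** Let $\Sigma=\{\mathsf{hasPart}\}$ and take $\{\mathsf{Frond}\sqsubseteq{?X}\}\to\{\mathsf{Replica}\sqsubseteq{?X}\}$. Over $\{\mathsf{Frond}\sqsubseteq\exists\mathsf{hasPart}.\mathsf{Leaf}\}$, it adds one axiom up to equivalence. Over $\{\mathsf{Frond}\sqsubseteq\exists\mathsf{hasPart}.\mathsf{Frond}\}$, it adds $\mathsf{Replica}\sqsubseteq(\exists\mathsf{hasPart}.)^n\top$ for every $n$, and no finite ontology is equivalent to the result.

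## 2 Preliminaries

*Concepts* are built from $\top$, concept names and concept variables using $\neg$, $\sqcap$ and $\exists r$. The constructors $\bot,\sqcup,\leftrightarrow,\forall r$ are abbreviations. From now on we omit the question mark on variables. A concept without variables is *ground*. The *depth* of a concept is its nesting depth of role restrictions.

An *axiom* is an inclusion $C\sqsubseteq D$, and a *template* is a finite set of axioms. A *theory* is a set of ground axioms, and an *ontology* is a finite theory. We admit the empty interpretation, which does not affect entailment. Entailment is compact, and for ontologies it is decidable in exponential time [2]. We write $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$.

We use some standard modal model theory [3]. Relative to a finite signature, write $x\approx_j y$ if $x$ and $y$ satisfy the same ground concepts of depth at most $j$. This relation has finitely many classes, each defined by a concept of depth at most $j$. Moreover, $x\approx_{j+1}y$ holds iff $x$ and $y$ satisfy the same concept names and, for each role, their successors meet the same $\approx_j$-classes.

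**Values.** Throughout, $\Sigma$ is a finite signature, $\mathcal L$ is the set of all ground concepts over $\Sigma$, and $s$ ranges over the roles in $\Sigma$. The *value* of an element $x$ of an interpretation $\mathcal I$ is
$$\mathsf{val}(x)=\{C\in\mathcal L\mid x\in C^{\mathcal I}\}.$$
Elements that are $\Sigma$-bisimilar have the same value.

The set $\Theta$ of all values is a compact Hausdorff space. Its clopen sets are the sets $\{d\mid C\in d\}$ with $C\in\mathcal L$, and they form a basis. It is also a $\Sigma$-interpretation: $A$ holds at $d$ iff $A\in d$, and $d'\in\mathsf{succ}_s(d)$ iff $\exists s.C\in d$ for all $C\in d'$. It has the following properties.

- **(V1)** The value of $d$ in $\Theta$ is $d$. So $d$ is determined by its concept names and its successor sets.
- **(V2)** For any set $\nu$ of concept names in $\Sigma$ and any finite sets $U_s\subseteq\Theta$, some value has exactly the names $\nu$ and the successor sets $U_s$.

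**Saturated models.** Given a theory $E$, take the disjoint union of models of $E$ that between them refute every axiom not entailed by $E$. Let $\mathcal C_E$ be an $\omega$-saturated elementary extension of this union. The first property below holds by construction, and the other two by saturation.

- **(C1)** $\mathcal C_E\models\alpha$ iff $E\models\alpha$, for every ground axiom $\alpha$.
- **(C2)** For every ground concept $C$, the set $\{\mathsf{val}(x)\mid x\in C^{\mathcal C_E}\}$ is closed.
- **(C3)** The values of the $s$-successors of $x$ in $\mathcal C_E$ are exactly the members of $\mathsf{succ}_s(\mathsf{val}(x))$.

## 3 Predicative generators and GBoxes

**Definition 3.1 ([7]).** A *generator* is an expression $B\to H$, where $B$ and $H$ are templates and every variable of $H$ occurs in $B$. A *GBox* is a finite set of generators. A theory *satisfies* $B\to H$ if it entails $H\sigma$ whenever it entails $B\sigma$, for every substitution $\sigma$ with range in $\mathcal L$.

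Given a GBox $G$ and an ontology $\mathcal O$, put $E_0=\mathcal O$ and
$$E_{i+1}=E_i\cup\bigcup\{H\sigma\mid (B\to H)\in G,\ E_i\models B\sigma\},\qquad \mathsf{Exp}(G,\mathcal O,\mathcal L)=\bigcup_iE_i .$$
By compactness, this theory satisfies $G$. It is entailed by every theory that entails $\mathcal O$ and satisfies $G$. It is therefore the expansion in the sense of [7], which is unique up to equivalence. We call it *finitely representable* if it is equivalent to an ontology.

An interpretation $\mathcal I$ *respects* $G$ if $\mathcal I\models B\sigma$ implies $\mathcal I\models H\sigma$, for all generators and substitutions. These definitions and the next lemma apply to any language in place of $\mathcal L$.

**Lemma 3.2.** *A model of $\mathcal O$ that respects $G$ is a model of $\mathsf{Exp}(G,\mathcal O,\mathcal L)$.*

*Proof.* If $\mathcal I\models E_i$ and $E_i\models B\sigma$, then $\mathcal I\models H\sigma$. Hence $\mathcal I\models E_{i+1}$. ∎

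**Definition 3.3.** A template is *($\Sigma$-)predicative* if $C$ is ground in each of its subconcepts $\exists s.C$ with $s\in\Sigma$. A GBox is predicative if all its bodies and heads are.

Fix a predicative $G$ and an ontology $\mathcal O$. Let $\mathsf{cl}$ consist of the concept names in $\Sigma$ and all ground subconcepts of $G$, of $\mathcal O$, and of any further axioms or templates in the input. A predicative template is *covered* if its ground subconcepts lie in $\mathsf{cl}$.

A *type* is a subset $t\subseteq\mathsf{cl}$. The type $\mathsf{tp}(x)$ of an element is the set of members of $\mathsf{cl}$ that it satisfies. Let $\hat t$ be the conjunction of the members of $t$ and the negations of the other members of $\mathsf{cl}$. Write $t\to_st'$ if $C\in t'$ implies $\exists s.C\in t$ for all $\exists s.C\in\mathsf{cl}$.

An *assignment* maps variables to subsets of the domain. Predicativity enters the proofs through the following lemma.

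**Lemma 3.4.** *Take two interpretations, each with an assignment, and a subset $U$ of both domains. Suppose that each $x\in U$ has the same type in both and belongs to the same variables in both. Suppose also that, for each role $r\notin\Sigma$, it has the same $r$-successors in both, all of them in $U$. Then each $x\in U$ satisfies the same subconcepts of any covered template in both.*

*Proof.* Use induction on the subconcept. A ground one lies in $\mathsf{cl}$. Any other is a variable, a Boolean combination, or a restriction $\exists r.C$ with $r\notin\Sigma$. ∎

## 4 Results

We first show that the expansion is invariant under many maps on values. We then use this to decide entailment, matching and finite representability. Finally, we show that predicativity cannot be dropped.

Write $E=\mathsf{Exp}(G,\mathcal O,\mathcal L)$ and $\mathcal C=\mathcal C_E$.

### 4.1 Quasimodels and renamings

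The *mosaic* of a value $d\in\Theta$ is
$$\mu(d)=\{\mathsf{tp}(x)\mid x\in\Delta^{\mathcal C},\ \mathsf{val}(x)=d\}.$$
Let $\Theta_E=\{d\mid\mu(d)\neq\emptyset\}$ and $M=\mu[\Theta_E]$. By (C2) and (C3), $\Theta_E$ is closed and contains all successors of its members. By (C1) and (C2), $\mathsf{tp}(x)\in\mu(\mathsf{val}(x))$ holds for every element $x$ of *every* model of $E$.

**Definition 4.1.** Let $\ell$ label the elements of a $\Sigma$-interpretation $\mathcal K$ with nonempty sets of types. It is *coherent* if, for all $v$, all $t\in\ell(v)$ and all $s$:

- **(K1)** $t$ contains exactly those concept names of $\Sigma$ that hold at $v$;
- **(K2)** every $s$-successor $v'$ of $v$ has a $t'\in\ell(v')$ with $t\to_st'$;
- **(K3)** for every $\exists s.C\in t$, some $s$-successor $v'$ of $v$ has a $t'\in\ell(v')$ with $t\to_st'$ and $C\in t'$.

A *quasimodel* over a coherent $(\mathcal K,\ell)$ is a model $\mathcal I$ of $\mathcal O$ with a map $\pi\colon\Delta^{\mathcal I}\to\Delta^{\mathcal K}$ such that:

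- **(Q1)** the types realised in the fibre $\pi^{-1}(v)$ are exactly those in $\ell(v)$;
- **(Q2)** under every assignment of unions of fibres to variables, if the body of a generator of $G$ holds in $\mathcal I$, then so does its head.

By (C3), $\mu$ is a coherent labelling of $\Theta_E$. Coherence at $v$ depends only on the concept names at $v$, on $\ell(v)$, and on the set of labels of the $s$-successors of $v$ for each $s$.

**Lemma 4.2.** *Given a quasimodel, obtain $\mathcal I^\pi$ from $\mathcal I$ by reinterpreting each $s\in\Sigma$ as*
$$\{(x,y)\mid\mathsf{tp}^{\mathcal I}(x)\to_s\mathsf{tp}^{\mathcal I}(y)\text{ and }(\pi x,\pi y)\in s^{\mathcal K}\}.$$
*In $\mathcal I^\pi$, each $x$ keeps its type and has the value that $\pi x$ has in $\mathcal K$. Moreover, $\mathcal I^\pi\models E$.*

*Proof.* Types are preserved by induction over $\mathsf{cl}$, where the only nontrivial case is $\exists s.C$. If it belongs to $\mathsf{tp}^{\mathcal I}(x)$, then (K3) and (Q1) supply a witness. The converse follows from the definition of $\to_s$.

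By (K1), (K2) and (Q1), the graph of $\pi$ is a $\Sigma$-bisimulation between $\mathcal I^\pi$ and $\mathcal K$. This gives the claim about values. So the extension in $\mathcal I^\pi$ of every concept of $\mathcal L$ is a union of fibres. By (Q2) and Lemma 3.4, $\mathcal I^\pi$ respects $G$. It satisfies $\mathcal O$ because types are preserved. Now apply Lemma 3.2. ∎

A map on $\Theta_E$ is *definable* if its range is finite and each fibre has the form $\{d\in\Theta_E\mid C\in d\}$ with $C\in\mathcal L$. If $f$ is definable, then so is $g\circ f$ for any map $g$. A *renaming* is a definable map $\rho\colon\Theta_E\to\Theta_E$ with $\mu(d)\subseteq\mu(\rho(d))$ for all $d$.

**Lemma 4.3.** *Let $F\subseteq\Theta_E$ and $\mathcal L_0\subseteq\mathcal L$ be finite. There is a renaming $\rho$ that fixes $F$ pointwise and satisfies $d\cap\mathcal L_0=\rho(d)\cap\mathcal L_0$ for all $d$. Moreover, every $g\colon F\to\Theta_E$ with $\mu(d)\subseteq\mu(g(d))$ for all $d\in F$ extends to a renaming.*

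*Proof.* By (C2), $\{d'\mid t\in\mu(d')\}$ is closed for each type $t$. So each $d\in\Theta_E$ has a clopen neighbourhood $U_d$ that avoids $F\setminus\{d\}$ and whose members $d'$ satisfy $\mu(d')\subseteq\mu(d)$ and $d'\cap\mathcal L_0=d\cap\mathcal L_0$. Finitely many of these sets, say $U_{d_1},\dots,U_{d_n}$, cover $\Theta_E$. Put $\rho(d)=d_i$ for the least $i$ with $d\in U_{d_i}$.

For the last claim, extend $g$ by the identity and take $g\circ\rho$. ∎

**Lemma 4.4.** *Let $\ell$ be a coherent labelling of $\mathcal K$ with range $M$. Take one copy $\mathcal C_f$ of $\mathcal C$ for each definable $f\colon\Theta_E\to\Delta^{\mathcal K}$ that satisfies $\mu(d)\subseteq\ell(f(d))$ for all $d$. Let $\mathcal I$ be their disjoint union, and let $\pi=f\circ\mathsf{val}$ on $\mathcal C_f$. Then $(\mathcal I,\pi)$ is a quasimodel over $(\mathcal K,\ell)$.*

*Proof.* Clearly $\mathcal I\models\mathcal O$, and every type in $\pi^{-1}(v)$ lies in $\ell(v)$. Conversely, given $v$, choose $d$ with $\mu(d)=\ell(v)$. Choose a renaming $\rho$ fixing $d$, and a map $g\colon\Theta_E\to\Delta^{\mathcal K}$ with $\ell\circ g=\mu$ and $g(d)=v$. The copy $\mathcal C_{g\circ\rho}$ realises all of $\ell(v)$ in the fibre of $v$. This proves (Q1).

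Now take an assignment of unions of fibres under which a body $B$ holds. Since $f$ is definable, the restriction of this assignment to $\mathcal C_f$ is given by a substitution $\sigma_f$ into $\mathcal L$. Thus $\mathcal C\models B\sigma_f$. By (C1), $E\models B\sigma_f$, and hence $E\models H\sigma_f$. So the head holds in every copy, which proves (Q2). ∎

Given a substitution $\sigma$ and a renaming $\rho$, let $\sigma^\rho$ be a substitution into $\mathcal L$ such that
$$\sigma^\rho(X)\in d\iff\sigma(X)\in\rho(d)\qquad\text{for all }d\in\Theta_E.$$
It exists because $\rho$ is definable, and it is unique up to equivalence under $E$.

**Corollary 4.5.**

1. *If $\ell$ is a coherent labelling of $\mathcal K$ by members of $M$, then $\ell(v)\subseteq\mu(\mathsf{val}(v))$ for all $v$.*
2. *If $T$ is covered, $\rho$ is a renaming and $E\models T\sigma$, then $E\models T\sigma^\rho$.*

*Proof.* (1) Add a disjoint copy of $(\Theta_E,\mu)$ to $(\mathcal K,\ell)$, so that the range becomes $M$. Lemmas 4.4 and 4.2 give a model of $E$ in which each type in $\ell(v)$ occurs with the value $\mathsf{val}(v)$.

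(2) Apply the same lemmas to $(\Theta_E,\mu)$. Then $\mathcal I^\pi\models T\sigma$. On the copy $\mathcal C_\rho$, the extension of $\sigma(X)$ in $\mathcal I^\pi$ equals that of $\sigma^\rho(X)$ in $\mathcal C$. Lemma 3.4 gives $\mathcal C\models T\sigma^\rho$, and (C1) applies. ∎

### 4.2 Entailment

We replace $\mathcal L$ by a finite language over fresh names. Let $\mathfrak M$ be the set of all nonempty sets of types whose members agree on the concept names of $\Sigma$. View it as a $\Sigma$-interpretation. The names true at $m$ are those in its members, and $m'$ is an $s$-successor of $m$ iff every $t\in m$ has a $t'\in m'$ with $t\to_st'$.

For $t\in m$ and $\exists s.C\in t$, let $W(m,t,\exists s.C)$ be the set of $s$-successors of $m$ that contain some $t'$ with $t\to_st'$ and $C\in t'$. On any induced substructure $\mathcal K$ of $\mathfrak M$, the identity labelling satisfies (K1) and (K2). It satisfies (K3) iff $\mathcal K$ meets every set $W(m,t,\exists s.C)$ with $m$ in $\mathcal K$.

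Take a fresh concept name $N_m$ for each $m\in\mathfrak M$, and let $\mathcal L^+=\{\bigsqcup_{m\in S}N_m\mid S\subseteq\mathfrak M\}$. Let $\mathcal O^+$ extend $\mathcal O$ by axioms stating that the $N_m$ are pairwise disjoint, that they cover the domain, and that $N_m\sqsubseteq\bigsqcup_{t\in m}\hat t$. Let $G^+$ extend $G$ by the ground generators
$$\{N_m\sqcap\hat t\sqsubseteq\bot\}\to\{N_m\sqsubseteq\bot\}\qquad(t\in m),\tag{R1}$$
$$\{N_{m'}\sqsubseteq\bot\mid m'\in W(m,t,\exists s.C)\}\to\{N_m\sqsubseteq\bot\}\qquad(t\in m,\ \exists s.C\in t).\tag{R2}$$
Write $E^+=\mathsf{Exp}(G^+,\mathcal O^+,\mathcal L^+)$.

**Theorem 4.6.** *Let $G$ be predicative, and let $\alpha$ be a ground axiom with both sides in $\mathsf{cl}$. Then $E\models\alpha$ iff $E^+\models\alpha$.*

*Proof.* Suppose $E\models\alpha$, and let $\mathcal J=\mathcal C_{E^+}$. By (C1), $\mathcal J$ respects $G^+$ over $\mathcal L^+$. Let $\mathcal K$ consist of the $m$ with $N_m^{\mathcal J}\ne\emptyset$, and let $\pi$ send the elements of $N_m^{\mathcal J}$ to $m$. Then (R2) gives coherence, (R1) and $\mathcal O^+$ give (Q1), and the generators of $G$ give (Q2). By Lemma 4.2, $\mathcal J^\pi\models\alpha$. Types are preserved, so $\mathcal J\models\alpha$, and thus $E^+\models\alpha$.

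Suppose $E^+\models\alpha$. Since $\mu$ is coherent on $\Theta_E$, we have $M\subseteq\mathfrak M$, and the identity labelling of the substructure $M$ is coherent. Take the quasimodel $(\mathcal I,\pi)$ of Lemma 4.4 over it. Interpret $N_m$ as $\pi^{-1}(m)$, which is empty for $m\notin M$.

By (Q1), the result is a model of $\mathcal O^+$ that respects (R1). It respects (R2) by coherence, and it respects $G$ over $\mathcal L^+$ by (Q2). Hence it satisfies $E^+$, and so $\alpha$. It contains a copy of $\mathcal C$, so $E\models\alpha$ by (C1). ∎

**Theorem 4.7.** *Given $\Sigma$, a $\Sigma$-predicative $G$, an ontology $\mathcal O$ and a ground axiom $\alpha$, deciding $\mathsf{Exp}(G,\mathcal O,\mathcal L)\models\alpha$ is 4ExpTime-complete.*

*Proof.* For inputs of size $n$ we have $|\mathfrak M|\le\exp_2(n)$ and $|\mathcal L^+|\le\exp_3(n)$. So $G^+$ has triply exponentially many instances, each of doubly exponential size. Computing $E^+$ and testing $\alpha$ takes triply exponentially many entailment tests on ontologies of triply exponential size. This gives the upper bound.

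For hardness, we use that 4ExpTime equals alternating triply exponential space [6]. It suffices to simulate an alternating machine on $\exp_3(n)$ cells, started on a blank tape, with its input stored in its states. The first and last cells hold $\#$ and are never visited, and the head starts on cell 2. Each configuration has two successors, with halting configurations repeating. The symbol of the scanned cell includes the state. In the $b$-th successor, an inner cell holds $\delta_b(\beta_1,\beta_2,\beta_3)$, where $\beta_2$ is its old symbol and $\beta_1,\beta_3$ are those of its neighbours.

Let $\Sigma=\{s,A_1,\dots,A_n\}$. All other symbols below lie outside $\Sigma$.

*Parameterised names.* For a $k$-ary symbol $P$, define
$$P[C_1,\dots,C_k]=\exists u_P.\big((\forall a_1.C_1\sqcap\forall b_1.\neg C_1)\sqcap\dots\sqcap(\forall a_k.C_k\sqcap\forall b_k.\neg C_k)\big).$$
Write $P(\bar C)$ for the axiom $\top\sqsubseteq P[\bar C]$.

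Suppose that the domain is infinite and that the concepts of $\mathcal L$ have only finitely many extensions. Then the auxiliary roles can be interpreted so that $P[\bar C]$, for $\bar C$ in $\mathcal L$, is any prescribed function of the extensions of $\bar C$. To see this, choose a separate element $z_{\bar U}$ for each tuple $\bar U$ of extensions. Let its $a_i$-successors be $U_i$ and its $b_i$-successors the complement of $U_i$. It satisfies the displayed conjunction exactly when $\bar C$ has the extensions $\bar U$. Now draw $u_P$-edges to $z_{\bar U}$ from the prescribed set.

*A list of $2^n$ concepts.* Put $\mathsf{Bit}(\top)$, $\mathsf{Bit}(\bot)$, $J_i\sqsubseteq\forall s.J_i$ and $\neg J_i\sqsubseteq\forall s.\neg J_i$ into $\mathcal O$, for $i\le n$. For $n$-tuples of concepts, let $\mathsf{eq}(\bar C,\bar D)$ be the conjunction of the concepts $C_i\leftrightarrow D_i$. Use the predicative generator
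$$\{\mathsf{Bit}(Y_1),\dots,\mathsf{Bit}(Y_n),\ \ \mathsf{eq}(\bar J,\bar Y)\sqsubseteq(X\leftrightarrow\exists s.\mathsf{eq}(\bar A,\bar J))\}\to\{\mathsf{Adr}(\bar Y,X)\}.\tag{1}$$
For every $j\in\{\bot,\top\}^n$, it derives $\mathsf{Adr}(j,g_j)$, where $g_j=\exists s.\mathsf{eq}(\bar A,j)\in\mathcal L$. Add
$$\mathsf{Adr}(\bot,\dots,\bot,X)\to\mathsf{First}_0(X),\qquad \mathsf{Adr}(\top,\dots,\top,X)\to\mathsf{Last}_0(X),$$
and, for each length of $\bar Y$ below $n$,
$$\mathsf{Adr}(\bar Y,\bot,\top,\dots,\top,X),\ \mathsf{Adr}(\bar Y,\top,\bot,\dots,\bot,X')\to\mathsf{Next}_0(X,X').$$
This arranges the concepts $g_j$ in a list, called list 0.

*Two more exponentials.* For $p=1,2$, we build list $p$ from list $p-1$ using a seed $e$ and operations $o_0,o_1$:

- for $p=1$, take $e=\top$, $o_0(Y,X)=Y\sqcap\neg X$ and $o_1(Y,X)=Y\sqcap X$;
- for $p=2$, take $e=\bot$, $o_0(Y,X)=Y$ and $o_1(Y,X)=Y\sqcup X$.

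Abbreviating $o_b(Y,X)$ by $Y^b$, add the generators
$$\begin{aligned}
\mathsf{First}_{p-1}(X)&\to \mathsf F_p(X,e^0),\ \mathsf S_p(X,e^0,e^1),\ \mathsf L_p(X,e^1),\\
\mathsf{Next}_{p-1}(V,X),\ \mathsf F_p(V,Y)&\to \mathsf F_p(X,Y^0),\\
\mathsf{Next}_{p-1}(V,X),\ \mathsf L_p(V,Y)&\to \mathsf L_p(X,Y^1),\\
\mathsf{Next}_{p-1}(V,X),\ \mathsf S_p(V,Y,Z)&\to \mathsf S_p(X,Y^0,Y^1),\ \mathsf S_p(X,Y^1,Z^0),\ \mathsf S_p(X,Z^0,Z^1),\\
\mathsf{Last}_{p-1}(X),\ \mathsf F_p(X,Y)&\to\mathsf{First}_p(Y),\\
\mathsf{Last}_{p-1}(X),\ \mathsf L_p(X,Y)&\to\mathsf{Last}_p(Y),\\
\mathsf{Last}_{p-1}(X),\ \mathsf S_p(X,Y,Z)&\to\mathsf{Next}_p(Y,Z).
\end{aligned}$$
Let list $p-1$ be $x_1,x_2,\dots$, and put $y_\varepsilon=e$ and $y_{wb}=o_b(y_w,x_{|w|+1})$. By induction on $i$, the generators derive the first, successor and last facts for the lexicographic list $(y_w)_{w\in\{0,1\}^i}$, with first argument $x_i$. So list 1 consists of the $\exp_2(n)$ complete conjunctions of the concepts $g_j$ and their negations. List 2, written $c_1,c_2,\dots$, consists of the $\exp_3(n)$ unions of these conjunctions.

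*The machine.* Put $\top\sqsubseteq\exists r_1.\top\sqcap\exists r_2.\top$ into $\mathcal O$, and take a unary symbol $P_\beta$ for each cell symbol $\beta$. Add
$$\begin{gathered}
\mathsf{First}_2(X)\to P_\#(X),\qquad\mathsf{Last}_2(X)\to P_\#(X),\\
\mathsf{First}_2(X),\ \mathsf{Next}_2(X,Y)\to\mathsf{Init}\sqsubseteq P_{\mathrm{start}}[Y],\\
\mathsf{Next}_2(V,X),\ \mathsf{Next}_2(X,Y),\ \mathsf{Next}_2(Y,Z)\to\mathsf{Init}\sqsubseteq P_{\mathrm{blank}}[Y].
\end{gathered}$$
A last generator has the body $\{\mathsf{Next}_2(X,Y),\mathsf{Next}_2(Y,Z)\}$. Its head contains all axioms
$$P_{\beta_1}[X]\sqcap P_{\beta_2}[Y]\sqcap P_{\beta_3}[Z]\sqsubseteq\forall r_b.P_{\delta_b(\beta_1,\beta_2,\beta_3)}[Y]\qquad\text{and}\qquad P_\beta[Y]\sqcap D_\beta\sqsubseteq\mathsf{Acc}.$$
Here $D_\beta$ is $\top$ if $\beta$ carries an accepting state, $\exists r_1.\mathsf{Acc}\sqcup\exists r_2.\mathsf{Acc}$ for an existential state, $\exists r_1.\mathsf{Acc}\sqcap\exists r_2.\mathsf{Acc}$ for a universal state, and $\bot$ otherwise.

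The GBox is predicative and is constructed in polynomial time. We claim that $E\models\mathsf{Init}\sqsubseteq\mathsf{Acc}$ iff the machine accepts.

In a model of $E$, say that an element *carries* a configuration $\kappa$ if it satisfies $P_{\kappa_i}[c_i]$ for all $i$. Elements of $\mathsf{Init}$ carry the initial configuration. If $x$ carries $\kappa$, then its $r_b$-successors carry the $b$-th successor of $\kappa$. By induction on the definition of acceptance, every element carrying a configuration from which the machine accepts lies in $\mathsf{Acc}$. This proves one direction.

For the other direction, let $\mathcal K$ consist of the pairs $(j,S)$ with $j\in\{\bot,\top\}^n$ and $S\subseteq\{\bot,\top\}^n$. The names $A_i$ are read from $j$, and the $s$-successors are the pairs $(j',\emptyset)$ with $j'\in S$. Then $g_j$ holds at $(j',S)$ iff $j\in S$. So within each of the three lists, the members have pairwise distinct extensions.

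Take the domain $\Delta^{\mathcal K}\times\{\bot,\top\}^n\times R\times\mathbb N$, where $R$ is the set of reachable configurations. Interpret $\Sigma$ on the first coordinate and the $J_i$ on the second. Interpret $r_b$, $\mathsf{Init}$ and $\mathsf{Acc}$ on the third, as the $b$-th successor, the initial configuration and the configurations from which the machine accepts. Each of these roles leaves the other coordinates unchanged.

Concepts of $\mathcal L$ depend only on the first coordinate, so we may prescribe the parameterised names. Let $P_\beta[c_i]$ hold where the configuration has $\beta$ in cell $i$, and let $P_\beta$ be empty on all other arguments. Let each remaining symbol hold everywhere on the intended tuples described above, and nowhere on other tuples.

For $\bar Y=j$, the body of (1) holds only if $X$ has the extension of $g_j$, because every first coordinate occurs together with the second coordinate $j$. The list generators are respected because list members have distinct extensions. The machine generators are respected by construction. By Lemma 3.2 we have a model of $E$. If the machine does not accept, it refutes $\mathsf{Init}\sqsubseteq\mathsf{Acc}$. ∎

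### 4.3 Matching, equivalence and containment

To search for substitutions, we need a bound on their depth. It rests on the fact that mosaics can be evaluated bottom-up.

**Lemma 4.8.** *For $d\in\Theta$, the mosaic $\mu(d)$ is determined by the concept names in $d$ and the sets $\mu[\mathsf{succ}_s(d)]$.*

*Proof.* Let $d$ and $d'$ agree on these data. By symmetry it suffices to show $\mu(d)\subseteq\mu(d')$, so assume $\mu(d)\ne\emptyset$. Then all successors of $d$ lie in $\Theta_E$, and hence so do those of $d'$. Add to $(\Theta_E,\mu)$ a new element with the names and successors of $d'$, and label it $\mu(d)$. The labelling remains coherent, and the new element has the value $d'$. Apply Corollary 4.5(1). ∎

**Lemma 4.9.** *Let $q=(2^k+1)^{\exp_3(|\mathsf{cl}|)}$. For every substitution $\sigma$ of $X_1,\dots,X_k$ there is a substitution $\sigma'$ of depth at most $q$ such that $E\models T\sigma$ iff $E\models T\sigma'$, for all covered templates $T$ in these variables.*

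*Proof.* The *colour* of $d$ under $\sigma$ is $\sigma[d]=\{i\mid\sigma(X_i)\in d\}$. The *profile* of $\sigma$ is $\{(\mu(d),\sigma[d])\mid d\in\Theta\}$.

Suppose that $\sigma$ and $\sigma'$ have the same profile. Then there is a map $g\colon\Theta_E\to\Theta_E$ with $\mu(g(d))=\mu(d)$ and $\sigma[g(d)]=\sigma'[d]$. Lemma 4.3 gives a renaming $\rho$ that preserves colours under $\sigma'$. Then $g\circ\rho$ is a renaming, and $\sigma'$ can serve as $\sigma^{g\circ\rho}$. By Corollary 4.5(2) and symmetry, $E\models T\sigma$ iff $E\models T\sigma'$. It remains to realise every profile within depth $q$.

Call the classes of $\approx_j$ on $\Theta$ the *$j$-classes*. For a set $S$ of sets of types, let $K_j(S)$ be the number of $j$-classes $F$ with $\mu[F]=S$, and put $n_j(S)=\min(K_j(S),2^k)$.

A substitution of depth at most $j$ amounts to an arbitrary colouring of the $j$-classes. The profiles of such substitutions are therefore exactly the sets
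$$\bigcup_{S:\,n_j(S)>0}S\times c_S,$$
where each $c_S$ is a set of colours with $1\le|c_S|\le n_j(S)$. So they depend only on the function $n_j$.

A $(j+1)$-class $F$ is given by a set $\nu$ of names and, for each $s$, the set $\mathcal F_s$ of $j$-classes met by the $s$-successors. By (V2), every choice occurs. Put $\mathcal S_s=\{\mu[F']\mid F'\in\mathcal F_s\}$. As $d$ ranges over $F$, the sets $\mu[\mathsf{succ}_s(d)]$ range independently over the subsets of $\bigcup\mathcal S_s$ that meet every member of $\mathcal S_s$, again by (V2).

By Lemma 4.8, $\mu[F]$ is thus a function of $\nu$ and $(\mathcal S_s)_s$, and this function does not depend on $j$. The number of classes $F$ with given $\nu$ and $(\mathcal S_s)_s$ is
$$\prod_s\prod_{S\in\mathcal S_s}\big(2^{K_j(S)}-1\big).$$
For sums, products and $x\mapsto2^x-1$, the result capped at $2^k$ is determined by the arguments capped at $2^k$. Hence $n_{j+1}$ is a fixed function of $n_j$. There are at most $q$ possibilities for $n_j$, so every $n_j$ occurs among $n_0,\dots,n_{q-1}$. ∎

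**Theorem 4.10.** *Given a predicative GBox $G$, an ontology $\mathcal O$ and predicative templates $T,T_1,\dots,T_l$, it is decidable whether some substitution $\sigma$ into $\mathcal L$ satisfies $E\models T\sigma$ and $E\not\models T_i\sigma$ for all $i$. It is also decidable whether two predicative GBoxes, each with an ontology, have equivalent expansions in $\mathcal L$.*

*Proof.* By Lemma 4.9, only finitely many substitutions need to be tried, up to equivalence, and they can be listed. Test each one by Theorem 4.7.

In particular, we can decide whether an expansion satisfies a predicative generator. Two expansions are equivalent iff each entails the other's ontology and satisfies the other's generators. ∎

Following [7], $G_1$ is *$\mathcal L$-contained* in $G_2$ if $\mathsf{Exp}(G_2,\mathcal O,\mathcal L)\models\mathsf{Exp}(G_1,\mathcal O,\mathcal L)$ for every $\mathcal O$. The freezing test proposed there now becomes effective.

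**Corollary 4.11.** *$\mathcal L$-containment of predicative GBoxes is decidable in 4ExpTime, provided that $\Sigma$ has at least as many concept names unused in $G_1\cup G_2$ as any generator of $G_1$ has variables.*

*Proof.* For $B\to H$ in $G_1$, let $\varphi$ replace its variables by distinct unused names of $\Sigma$. We claim that containment holds iff $\mathsf{Exp}(G_2,B\varphi,\mathcal L)\models H\varphi$ for each such generator. For necessity, take $\mathcal O=B\varphi$.

For sufficiency, let $E'=\mathsf{Exp}(G_2,\mathcal O,\mathcal L)$ entail $B\sigma$. Let $\tau$ replace each name $\varphi(X)$ by $\sigma(X)$. The theory $\{\alpha\mid E'\models\alpha\tau\}$ is deductively closed and contains $B\varphi$. It satisfies $G_2$, because $\tau$ fixes $G_2$ and maps $\mathcal L$ into $\mathcal L$. So it contains $H\varphi$, that is, $E'\models H\sigma$. Hence $E'$ satisfies $G_1$. ∎

### 4.4 Finite representability

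Theorem 4.10 already lets us find a finite representation by enumeration when there is one. To detect that there is none, we show that a finitely representable expansion has a description of bounded depth that uses boundedly many auxiliary names.

Call $d\in\Theta_E$ *rare* if only finitely many values have the mosaic $\mu(d)$.

**Lemma 4.12.** *Successors of rare values are rare. The number of rare values is bounded by a computable function of $|\mathsf{cl}|$ and $|\Sigma|$.*

*Proof.* For $m\in M$, let $n(m)=|\mu^{-1}(m)|$. Suppose that a value $d$ with mosaic $m$ has an $s$-successor with mosaic $m'$. For each nonempty finite $U\subseteq\mu^{-1}(m')$, use (V2) to obtain a value with the names of $d$ whose $s$-successors of mosaic $m'$ are exactly $U$. Give it one further successor for every other pair of a role and a mosaic that occurs among the successors of $d$.

These values are distinct, and by Lemma 4.8 they all have the mosaic $m$. So if $n(m)$ is finite, then $n(m')$ is finite and $n(m)\ge2^{n(m')}-1$. In particular, $n(m')<n(m)$ if $1<n(m)<\infty$.

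Let $a_0=1$, and let $a_1<a_2<\cdots$ list the finite numbers $n(m)>1$. There are at most $|M|\le\exp_2(|\mathsf{cl}|)$ of them. If $n(m)=a_{i+1}$, then the values with mosaic $m$ draw their successors from a set of at most $|M|a_i$ values. By (V1), $a_{i+1}\le2^{|\Sigma||M|a_i}$. This gives the bound. ∎

Let $\Omega$ consist of $\Sigma$ and the symbols of $G$ and $\mathcal O$. Let $h\ge1$ bound the depth of all concepts in $G$ and $\mathcal O$.

The *tag* of an element $u$ of $\mathcal C$ consists of $\mathsf{tp}(u)$, of $\mu(\mathsf{val}(u))$, and of $\mathsf{val}(u)$ itself if this value is rare. Expand $\mathcal C$ by one fresh concept name for each tag, true at the elements with that tag. Write $\approx^\sharp_j$ for agreement to depth $j$ over $\Omega$ and these names, and $\approx_j$ for agreement over $\Omega$ alone.

Let $\mathcal O^\sharp=\{\top\sqsubseteq D\}$, where $D$ has depth at most $h$ and defines the union of the $\approx^\sharp_h$-classes realised in the expanded $\mathcal C$.

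**Lemma 4.13.** *If $E$ is finitely representable, then $\mathcal O^\sharp$ and $E$ entail the same axioms over $\Omega$.*

*Proof.* The expanded $\mathcal C$ is a model of $\mathcal O^\sharp$. By (C1), every consequence of $\mathcal O^\sharp$ over $\Omega$ follows from $E$. It remains to show that each model $\mathcal I$ of $\mathcal O^\sharp$ satisfies $E$.

Every element $y$ of $\mathcal I$ is $\approx^\sharp_h$-equivalent to an element of $\mathcal C$. So $\mathcal I\models\mathcal O$, and $y$ has exactly one tag, which records its type correctly. Let $m(y)$ be the mosaic in this tag. Coherence is a condition of depth one, and $\mu\circ\mathsf{val}$ is coherent on $\mathcal C$ by (C3). Hence $m$ is coherent on the $\Sigma$-reduct of $\mathcal I$, and Corollary 4.5(1) gives
$$m(y)\subseteq\mu(\mathsf{val}(y)).\tag{2}$$
By Lemma 4.12 and (C3), relating each $y$ to the rare value in its tag, if there is one, is a $\Sigma$-bisimulation. Therefore
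$$\text{if the tag of }y\text{ contains a rare value }d,\text{ then }\mathsf{val}(y)=d.\tag{3}$$

Suppose, for a contradiction, that $E\models B\sigma$ for some generator $B\to H$, and that an element $y_0$ of $\mathcal I$ violates an axiom of $H\sigma$. By compactness, $E$ is equivalent to a finite subset of itself. Let $p\ge h$ bound the depth of this subset. Then an interpretation satisfies $E$ as soon as each of its elements is $\approx_p$-equivalent to an element of a model of $E$.

We copy the violation into a model of $E$, make its non-rare values pairwise distinct, and then rename them.

*Step 1: copying the violation.* Build a finite tree whose nodes at level $i\le h$ carry pairs $(u,y)\in\Delta^{\mathcal C}\times\Delta^{\mathcal I}$ with $u\approx^\sharp_{h-i}y$. The root carries some pair $(u_0,y_0)$.

For a node $(u,y)$ at level $i<h$ and each role $r\in\Omega\setminus\Sigma$, choose finitely many $r$-children $(u',y')$, where $u'$ and $y'$ are $r$-successors of $u$ and $y$. Choose them so that:

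- the elements $u'$ represent every $\approx_p$-class of $r$-successors of $u$;
- the elements $y'$ include a witness for each $(\exists r.C)\sigma$ true at $y$, where $\exists r.C$ is a subconcept of $H$.

This is possible by the back-and-forth property of $\approx^\sharp_{h-i}$.

Let $\mathcal J$ consist of this tree and $\mathcal C$. A node $(u,y)$ receives the concept names of $u$ and the $\Sigma$-edges of $u$ into $\mathcal C$. At level $h$ it also receives all other edges of $u$. By induction from the leaves, each node is $\approx_p$-equivalent to its $u$. So $\mathcal J\models E$, and the node has the type shared by $u$ and $y$. Its value is $\mathsf{val}(u)$.

Call an assignment on $\mathcal J$ *faithful* if it puts a node $(u,y)$ into $X$ exactly when $y\in\sigma(X)^{\mathcal I}$. It may be arbitrary outside the tree. Let $C$ be a subconcept of $H$ of depth at most $h-i$. Under a faithful assignment, a node $(u,y)$ at level $i$ satisfies $C$ iff $y$ satisfies $C\sigma$. This follows by induction on $C$: ground subconcepts are decided by the type, and all other restrictions by the choice of children. Hence the root violates $H$ under every faithful assignment.

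*Step 2: separating values.* For each $d\in\Theta_E$ and $t\in\mu(d)$, fix an element $w(d,t)$ of $\mathcal C$ with value $d$ and type $t$. Let $a\colon\Delta^{\mathcal J}\to\Theta_E$ be any map with $\mathsf{tp}(x)\in\mu(a(x))$ for all $x$. Form $\mathcal J[a]$ by adding a new copy of $\mathcal C$ to $\mathcal J$. Replace the $\Sigma$-edges leaving each $x\in\Delta^{\mathcal J}$ by those leaving $w(a(x),\mathsf{tp}(x))$ in the new copy. By induction over $\mathsf{cl}$, each $x$ keeps its type. Its value becomes $a(x)$.

If $\rho$ is a renaming, then $\mathcal J[\rho\circ\mathsf{val}]\models E$. Indeed, $\mathcal O$ holds because types are preserved. For a head instance $H'\sigma'$ added in the construction of $E$, Corollary 4.5(2) gives $\mathcal J\models H'\sigma'^\rho$. By Lemma 3.4, $H'\sigma'$ then holds on $\Delta^{\mathcal J}$ in $\mathcal J[\rho\circ\mathsf{val}]$. It holds on the new copy as well.

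For each $m\in M$ with $\mu^{-1}(m)$ infinite, the pigeonhole principle gives an infinite $P_m\subseteq\mu^{-1}(m)$ such that
$$w(d,t)\approx_pw(d',t)\qquad\text{for all }d,d'\in P_m\text{ and }t\in m.\tag{4}$$
By Lemma 4.3, some renaming $\rho$ fixes the rare values of tree nodes and sends every other value $d$ of a tree node into $P_{\mu(d)}$. Let $a$ agree with $\rho\circ\mathsf{val}$, except on the tree nodes with non-rare values. To those nodes, assign pairwise distinct members of the respective sets $P_m$.

By induction on $j\le p$, each element has the same $\approx_j$-class in $\mathcal J[a]$ as in $\mathcal J[\rho\circ\mathsf{val}]$. For roles outside $\Sigma$ the successors are the same, and for roles in $\Sigma$ we use (4). Hence $\mathcal J[a]\models E$.

*Step 3: renaming.* For each tree node $x$ carrying $(u,y)$, put $g(a(x))=\mathsf{val}(y)$. This is well defined: $a$ is injective on the non-rare nodes, and $g$ is the identity on rare values by (3). By (2),
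$$\mu(a(x))=m(y)\subseteq\mu(\mathsf{val}(y)).$$
So $g$ extends to a renaming $\rho'$ by Lemma 4.3.

Since $E\models H\sigma$, Corollary 4.5(2) yields $\mathcal J[a]\models H\sigma^{\rho'}$. But the extensions of the concepts $\sigma^{\rho'}(X)$ in $\mathcal J[a]$, restricted to $\Delta^{\mathcal J}$, form a faithful assignment. By Step 1 and Lemma 3.4, the root violates $H\sigma^{\rho'}$ in $\mathcal J[a]$. This is a contradiction. ∎

To remove the tags, we use a result of Lutz and Wolter [14, Theorems 12 and 18]. A *uniform $\Omega$-interpolant* of an $\mathcal{ALC}$ ontology is an $\mathcal{ALC}$ ontology over $\Omega$ that entails the same concept inclusions over $\Omega$. It is decidable whether one exists, and if so, one can be computed.

**Theorem 4.14.** *Given $\Sigma$, a $\Sigma$-predicative $G$ and an ontology $\mathcal O$, it is decidable whether $\mathsf{Exp}(G,\mathcal O,\mathcal L)$ is finitely representable. If it is, an equivalent ontology can be computed.*

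*Proof.* By Lemma 4.12, we can compute a bound $b$ on the number of tags. Up to equivalence, there are finitely many ontologies $\{\top\sqsubseteq D\}$ of depth at most $h$ over $\Omega$ and $b$ fresh concept names. For each one, decide whether it has a uniform $\Omega$-interpolant. If so, compute the interpolant and test it for equivalence with $E$. This test is an instance of Theorem 4.10, with the empty GBox on one side.

If some test succeeds, we have found a finite representation. Conversely, suppose that $E$ is finitely representable. Then it is equivalent to a finite subset of itself, which by Lemma 4.13 is a uniform $\Omega$-interpolant of $\mathcal O^\sharp$. Uniform interpolants are unique up to equivalence, and $\mathcal O^\sharp$ is among the candidates. So some test succeeds. ∎

No algorithm can output finite representations in elementary time, even for generators shaped like Example 1.2.

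**Proposition 4.15.** *Let $n\ge2$, $\Sigma=\{s\}$ and $\mathcal O=\emptyset$. Let $G$ consist of the predicative generator*
$$\{X\sqsubseteq(\forall s.)^n\bot\}\to\{X\sqsubseteq\forall r.X\}.$$
*The expansion is finitely representable, but every equivalent ontology has at least $\exp_{n-2}(1)$ subconcepts.*

*Proof.* Let $V_n$ be the set of values containing $(\forall s.)^n\bot$. Then $|V_1|=1$ and $|V_{i+1}|=2^{|V_i|}$. Since $V_n$ is finite and clopen, each $d\in V_n$ is the only value containing some concept $\chi_d$.

The expansion contains the ontology $\{\chi_d\sqsubseteq\forall r.\chi_d\mid d\in V_n\}$. This ontology has only valid consequences over $\Sigma$, since $r$ may be empty. So every match for the body is equivalent to a disjunction of concepts $\chi_d$, and the head follows. The ontology therefore represents the expansion.

The interpretation $V_n$, with $r$ as the identity, is a model of it. Suppose that an equivalent ontology $\mathcal O'$ has fewer than $|V_{n-1}|=\exp_{n-2}(1)$ subconcepts. Then two distinct $d,d'\in V_n$ satisfy the same ones. Redirecting the $r$-edge of $d$ to $d'$ preserves $\mathcal O'$ but violates $\chi_d\sqsubseteq\forall r.\chi_d$, a contradiction. ∎

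### 4.5 Impredicative GBoxes

**Theorem 4.16.** *Fix any finite $\Sigma$ containing a role $s$. For GBoxes and ontologies whose only role is $s$, the following are undecidable over $\mathcal L$: entailment, matching, equivalence of expansions, finite representability and $\mathcal L$-containment.*

*Proof.* We reduce from the halting problem for deterministic two-counter machines started in $(q_0,0,0)$. We may assume that a halting run ends in $(q_f,0,0)$. We may also assume that no configuration repeats, by adding a step counter before the usual reduction to two counters.

Put $\underline0=\forall s.\bot$ and $\underline{i+1}=\exists s.\underline i$. Take concept names $A$ and $Q_q$ outside $\Sigma$, and let $\mathsf{Cf}_q(C,D)$ be the axiom
$$Q_q\sqcap\exists s.(A\sqcap C)\sqcap\exists s.(\neg A\sqcap D)\sqsubseteq\bot.$$
Let $\mathcal O=\{\mathsf{Cf}_{q_0}(\underline0,\underline0)\}$. A transition from $q$ to $q'$ on the first counter gives one of the generators
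$$\begin{aligned}
\mathsf{Cf}_q(X,Y)&\to\mathsf{Cf}_{q'}(\exists s.X,Y)&&\text{(increment)},\\
\mathsf{Cf}_q(\exists s.X,Y)&\to\mathsf{Cf}_{q'}(X,Y)&&\text{(decrement)},\\
\mathsf{Cf}_q(\underline0,Y)&\to\mathsf{Cf}_{q'}(\underline0,Y)&&\text{(zero test)}.
\end{aligned}$$
The second counter is treated symmetrically. Finally, add $\mathsf{Cf}_{q_f}(\underline0,\underline0)\to\{\top\sqsubseteq\bot\}$.

The expansion $E$ contains $\mathsf{Cf}_q(\underline i,\underline j)$ for every reachable $(q,i,j)$. So if the machine halts, $E$ is equivalent to $\{\top\sqsubseteq\bot\}$.

Suppose that it does not halt, and let $R_n$ be the set of configurations reached within $n$ steps. Let $\mathcal I_n$ have elements $a_i$ and $b_i$ for $i\ge0$, with $s$-edges $a_{i+1}\to a_i$ and $b_{i+1}\to b_i$, and with $A$ true exactly at the $a_i$. For each $(q,i,j)\notin R_n$, add an element of $Q_q$ with $s$-edges to $a_i$ and $b_j$.

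Then $\mathcal I_n\models\mathsf{Cf}_q(C,D)$ iff $(q,i,j)\in R_n$ whenever $a_i$ satisfies $C$ and $b_j$ satisfies $D$. Truth at $a_i$ and $b_j$ does not depend on $n$. Thus, if a body instance holds in $\mathcal I_n$, its head instance holds in $\mathcal I_{n+1}$. Moreover, $\mathcal I_{n+1}$ is a generated substructure of $\mathcal I_n$. By induction, $\mathcal I_n\models E_n$.

The interpretation $\mathcal I_n$ refutes the axiom for the configuration reached at step $n+1$. So no $E_n$ entails $E$. By compactness, $E$ is not finitely representable, and in particular it does not entail $\top\sqsubseteq\bot$.

This settles entailment, equivalence and finite representability. Matching includes entailment as the case without variables. Finally, the GBox $\{\mathcal O\to\{\top\sqsubseteq\bot\}\}$ is $\mathcal L$-contained in $G$ iff $E\models\top\sqsubseteq\bot$. ∎

This completes the proof of Theorem 1.1. Among the restrictions that specify a set $\Gamma$ of roles allowed above variables, the boundary is exact: the problems of Theorem 1.1 are decidable iff $\Gamma\cap\Sigma=\emptyset$.

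## 5 Related work

**GBoxes** and their semantics are due to Forssell et al. [7], who compute expansions for finite languages and pose the questions studied here. They also state that containment is decidable for arbitrary infinite languages. Theorem 4.16 shows that this needs a restriction, and Corollary 4.11 supplies one.

**Concept variables and generic concepts** have been studied by Hirschbrunn and Kazakov. Their schema semantics corresponds to generators with trivial bodies. They obtain decidable fragments over $\mathcal{EL}$ [8, 9], and for terminologies with generic concepts and conditional axioms [10]. These fragments restrict the shape of axioms, for example by requiring that a variable occurs at most once on the left, or only in definitions. Predicativity restricts the signature instead. **Nominal schemas** [12] have variables that range over individual names.

**Modal axiom schemas** give undecidable logics in general [5], while schemas without nested modalities give decidable ones [13]. Theorem 4.16 adapts Chagrov's technique of coding counters by variable-free formulas [5]. Matching a body is a form of unification. This is undecidable for $\mathcal{ALC}$ with nominals or the universal role [16], and a recent preprint reports undecidability for the basic modal logic itself [15]. We know of no earlier decidability result for recursive generators with Boolean bodies and heads of unbounded depth over an infinite language of $\mathcal{ALC}$ concepts.

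**Interpolation** is the source of two of our tools. Sets of types realised by $\Sigma$-bisimilar elements appear as extension sets in [14] and as mosaics in [1]. Rule (R2) is mosaic elimination written as a generator, and Theorem 4.14 ends with the uniform interpolation algorithm of [14]. Those works start from a given finite ontology. Lemma 4.4 and Corollary 4.5 are what make such methods apply to an infinite, recursively generated theory.

**The lower bound** borrows two devices. Parameterised names follow the simulation of non-normal modalities by normal ones [11]. The list construction adapts the doubling construction used for existential rules [4].

## 6 Future work

**Complexity of finiteness.** Our test for finite representability is non-elementary. Proposition 4.15 makes this unavoidable for computing a representation, but not for deciding whether one exists.

**Languages without negation.** Our proofs use that $\mathcal L$ is closed under the Boolean operations. They do not cover variables that range only over $\mathcal{EL}$ concepts.

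**Assertions and negation-as-failure.** We have not treated ABox assertions. Theorem 4.10 allows negative conditions in queries, but we leave open whether stratified negation can be allowed inside predicative GBoxes.
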